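# NONLINEAR PRECONDITIONERS IN MINRES: HOW ACCURATE MUST THE INNER ITERATION BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inner Krylov iterations are usually kept out of preconditioners for MINRES because they are nonlinear. We determine how much nonlinearity the usual short recurrence tolerates in exact arithmetic. Let a symmetric, possibly indefinite, system have condition number $\kappa$ after positive definite preconditioning, and let every preconditioner solve carry an arbitrary relative error of at most $\epsilon$ in the energy norm. Suppose that the Lanczos step is in modified Gram–Schmidt order and that $\delta=C\kappa\epsilon\log(1/\tau)\le1/2$, where $C$ is an absolute constant. Then, until the outer tolerance $\tau\le 1/2$ is met, the residual estimates are those of exact MINRES for an operator whose spectrum is within relative distance $\delta$ of the true one, and they bound the true residuals up to a factor $1+\delta$. For $\tau$ below a constant times $\kappa^{-2}$, the largest inner tolerance that always succeeds is of exact order $1/(\kappa\log(1/\tau))$. An actual inner conjugate gradient solver can destroy linear convergence at this threshold. With classical Gram–Schmidt order and fixed $\kappa$, the threshold is instead of order $1/\log^2(1/\tau)$. We deduce mesh-independent inner tolerances for the optimal control of the Stokes equations.

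## 1. Introduction

Suppose that we must solve $\mathcal Ax=f$, where $\mathcal A$ is real, symmetric and nonsingular, and that we know a good symmetric positive definite preconditioner $\mathcal P$ which can only be applied by an inner iteration. How accurate does that iteration have to be if the outer method is MINRES [12]?

The question arises in the work of Rees and Wathen [13] on Stokes control. Their ideal preconditioner requires solves with mass matrices and two Stokes solves. The natural inner solvers, conjugate gradients (CG) and MINRES, depend nonlinearly on the right hand side. Rees and Wathen therefore rule them out, short of full inner convergence or a flexible outer method, and construct stationary substitutes; see also [18].

We assume only that, given $w$, the inner solver returns a vector $\tilde z$ with

$$\|\tilde z-\mathcal P^{-1}w\|_{\mathcal P}\le\epsilon\,\|\mathcal P^{-1}w\|_{\mathcal P},\qquad 0<\epsilon\le\tfrac12. \tag{1.1}$$

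The solver may be nonlinear and may change between calls. Arithmetic is exact. We write $\kappa$ for the ratio of the largest to the smallest modulus of the eigenvalues of $\mathcal P^{-1}\mathcal A$.

To *normalize* $w\ne0$, MINRES calls the inner solver and forms $\gamma=(\tilde z^Tw)^{1/2}>0$, $w/\gamma$ and $\tilde z/\gamma$. Normalizing $r_0=f-\mathcal Ax_0$ gives $\phi_0,v_1,z_1$. With $\beta_0=0$, step $j$ normalizes $\mathcal Az_j-\alpha_jv_j-\beta_{j-1}v_{j-1}$ to obtain $\beta_j,v_{j+1},z_{j+1}$. Two formulas for $\alpha_j$ are in use:

$$\text{(M)}\quad\alpha_j=z_j^T(\mathcal Az_j-\beta_{j-1}v_{j-1}),\qquad\qquad\text{(C)}\quad\alpha_j=z_j^T\mathcal Az_j .$$

They correspond to modified and classical Gram–Schmidt, and they agree for a fixed symmetric preconditioner. Version (C) is the one in [2, Algorithm 4.1].

Let $\underline T_n$ be the $(n+1)\times n$ tridiagonal matrix with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j$. The iterate is $x_n=x_0+[z_1,\dots,z_n]\mathbf c$, where $\mathbf c$ attains

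$$\phi_n=\min_{\mathbf c}\|\phi_0e_1-\underline T_n\mathbf c\|_2 .$$

The usual short recurrences compute $x_n$ and $\phi_n$ whatever the inner solver does. The stopping test is $\phi_n\le\tau\phi_0$, although $\phi_n$ need no longer be a norm of $r_n=f-\mathcal Ax_n$. If the vector to be normalized vanishes, then $\beta_n=0$ and the method ends. It has found the solution if $\underline T_n$ has full rank, and otherwise it has *broken down*.

Let $\epsilon_{\rm M}(\kappa,\tau)$ be the supremum of the $\epsilon$ for which version (M) always produces an iterate with $\|r_n\|_{\mathcal P^{-1}}\le\tau\|r_0\|_{\mathcal P^{-1}}$. Here "always" refers to all problems with condition number at most $\kappa$ and all solvers satisfying (1.1). Define $\epsilon_{\rm C}$ likewise. We prove that, with absolute positive constants $c$, $C$ and $\tau_0$,

$$\frac{c}{\kappa\log(1/\tau)}\le\epsilon_{\rm M}(\kappa,\tau)\le\frac{C}{\kappa\log(1/\tau)}\qquad(\tau\le\tau_0\kappa^{-2}), \tag{1.2}$$

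$$\frac{c}{\kappa^2\log^2(1/\tau)}\le\epsilon_{\rm C}(\kappa,\tau)\le\frac{C}{\log^2(1/\tau)}\qquad(\tau\le\tau_0). \tag{1.3}$$

Thus version (M) needs an inner tolerance comparable to the reciprocal of the classical iteration bound. The dependence of $\epsilon_{\rm C}$ on $\kappa$ is not determined here.

Section 2 proves a backward error theorem, Theorem 2.1, which gives the lower bounds, and applies it to Stokes control. Section 3 contains the examples that give the upper bounds, and one in which the inner solver is CG itself.

## 2. Convergence analysis

Variable preconditioning has mostly been studied for other outer methods. For positive definite systems, Golub and Ye [3] and Notay [9] bound the convergence of inexact and flexible CG, and Knyazev and Lashuk [6] show that variable preconditioners can reduce it to the rate of steepest descent. These analyses use an energy minimization that is not available for indefinite matrices. Flexible GMRES [14], for which Güttel and Nyman [5] give a sharp bound, stores a growing basis. The closest algorithm to ours is the flexible QMR method of Szyld and Vogel [16]. We know of no published result that identifies the inner tolerance needed by MINRES.

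The idea of reading a perturbed Lanczos process as an exact one for a larger matrix, by extending its tridiagonal matrix, is due to Greenbaum [4]. Related backward error results are given by Paige [11] and Chen [1], and the comparison of Lanczos variants under rounding goes back to Paige [10]. In this theory the eigenvalues move by an *absolute* amount which grows with the step number $n$. Even a bound of $n\epsilon$ times the spectral radius would protect the gap at the origin only for $\epsilon\lesssim1/(\kappa^2\log(1/\tau))$. To reach (1.2) we need a *relative* bound.

Our proof follows the discriminant of a certain quadratic. It is conserved by exact Lanczos steps, as in the theory of the discrete Neumann system [7], and it drifts under inexact ones. We show that a small drift confines the spectrum, and then that the drift is controlled by the logarithm of the residual reduction.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Multiply $v_j$ and $r_n$ by $\mathcal P^{-1/2}$ and $z_j$ by $\mathcal P^{1/2}$, and scale $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ to a matrix $A$ whose eigenvalues have moduli in $[\mu,1]$, where $\mu=1/\kappa$. Norms are now Euclidean. With $u_j^+=\beta_jv_{j+1}$ and $u_j^-=\beta_{j-1}v_{j-1}$ we have

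$$Az_j=u_j^++\alpha_jv_j+u_j^-,\qquad z_j^Tv_j=1,\qquad\|z_j-v_j\|\le\epsilon\|v_j\|. \tag{2.1}$$

Hence $2/3\le\|v_j\|^2\le2$, and both $\|v_j\|$ and $\|z_j\|$ are $1+O(\epsilon)$. In terms of $\theta_j^\pm=z_j^Tu_j^\pm$, the two versions are

$$\text{(M)}\quad\theta_j^+=0,\qquad\qquad\text{(C)}\quad\theta_j^++\theta_j^-=0. \tag{2.2}$$

Conversely, sequences satisfying (2.1) and (2.2), with $\beta_j>0$ until they end, form a run of MINRES with a solver satisfying (1.1).

Define $y_1=1$ and $\beta_jy_{j+1}+\alpha_jy_j+\beta_{j-1}y_{j-1}=0$, and put $Y_k^2=\sum_{j\le k}y_j^2$. The vector $(y_1,\dots,y_k)$ spans the orthogonal complement of the range of $\underline T_{k-1}$, so

$$\phi_{k-1}=\frac{\phi_0}{Y_k},\qquad r_{k-1}=\frac{\phi_0}{Y_k^2}\sum_{j\le k}y_jv_j . \tag{2.3}$$

### 2.1. Extension of the tridiagonal matrix

Fix $k$ such that $v_k$ exists. Keep $v_j,z_j,\alpha_j$ for $j\le k$, and continue the recurrence for $j>k$ with exact solves $z_j=v_j$ and rule (M). This gives a finite or semi-infinite symmetric tridiagonal matrix $T$, whose leading $k\times(k-1)$ block is $\underline T_{k-1}$.

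Let $\epsilon_k=\epsilon$ for version (M) and $\epsilon_k=k\epsilon$ for version (C), and set

$$a_j(\lambda)=v_j^T(A-\lambda)^{-1}v_j,\qquad S_k=\sup_{r\ge\mu}\sum_{j\le k}|a_j(\mathrm ir)|,\qquad\delta_k=\epsilon_k(\kappa+S_k).$$

The spectral theorem gives $\operatorname{Im}a_j(\mathrm i)\ge1/3$, $|a_j(\mathrm ir)|\le2\kappa$ and $|a_j(0)-a_j(\mathrm i\mu)|\le\sqrt2\operatorname{Im}a_j(\mathrm i\mu)$. Therefore

$$k\le3S_k,\qquad S_k\le S_{k-1}+2\kappa,\qquad\sum_{j\le k}|a_j(0)|\le3S_k. \tag{2.4}$$

*Until the induction in Section 2.6 we assume that $\delta_k\le c_0$, a sufficiently small absolute constant.*

We first bound the coefficients. Let $B_j=\max(1,\beta_1,\dots,\beta_j)$. The difference

$$\theta_{j+1}^--\theta_j^+=\beta_j(z_{j+1}^Tv_j-z_j^Tv_{j+1})$$

is $O(\epsilon\beta_j)$, and it vanishes for $j>k$. Since $\theta_1^-=0$, (2.2) gives $\theta_j^\pm=O(\epsilon_kB_j)$ for $j\le k+1$ and $\theta_j^\pm=0$ afterwards. In particular $\alpha_j=O(B_j)$.

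Put $I_j=\beta_j^2-\beta_jv_j^TAv_{j+1}$, so that $I_0=0$. The inner product of the recurrence in (2.1) with $u_j^+-u_j^-$ shows that $I_j-I_{j-1}$ is $O(\epsilon_kB_j^2)$ for $j\le k+1$ and zero afterwards. As $k\epsilon_k\le3\delta_k$, we get $\beta_j^2\le2\beta_j+C\delta_kB_j^2$ for all $j$, and so $B_j\le C$. Thus $T$ is bounded, and the defects $\vartheta_j=\theta_j^+-\theta_j^-$ satisfy

$$|\vartheta_j|\le C\epsilon_k,\qquad\vartheta_j=0\quad(j\ge k+2). \tag{2.5}$$

### 2.2. An almost conserved discriminant

Let $\mathbb H$ be the upper half-plane, and let $d$ denote hyperbolic distance in either the upper or the lower half-plane. We use three standard facts, the first two being forms of the Schwarz–Pick lemma.

1. Holomorphic maps between half-planes do not increase $d$.
2. If $F$ maps the disc $|\zeta|<\varrho$, $\varrho\ge2$, holomorphically into a half-plane, then $d(F(0),F(1))\le3/\varrho$.
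3. We have $|w|\le e^{d(w,w')}|w'|$. If $d(w,w')\le h\le1$, then $w/w'$ and $\operatorname{Im}w/\operatorname{Im}w'$ are $1+O(h)$.

For $\lambda\in\mathbb H$ put

$$\mathcal E=\mathcal E(\lambda)=\delta_k\,\frac{\max(|\lambda|,\mu)}{\operatorname{Im}\lambda}.$$

Let $h_j=\epsilon|\lambda|/\operatorname{Im}\lambda$ for $j\le k$, and $h_j=0$ for $j>k$. With $r=\max(|\lambda|,\mu)$ we have $e^{d(\lambda,\mathrm ir)}\le2r/\operatorname{Im}\lambda$. Since $a_j$ maps $\mathbb H$ into itself, $|a_j(\lambda)|\le2r|a_j(\mathrm ir)|/\operatorname{Im}\lambda$. Using also $\epsilon_k\le\mu\delta_k$ and $|a_{k+1}(\lambda)|\le1/\operatorname{Im}\lambda$, we obtain

$$\sum_jh_j+\frac{\max_j|\vartheta_j|}{\operatorname{Im}\lambda}+\sum_j|\vartheta_j|\,|a_j(\lambda)|\le C\mathcal E. \tag{2.6}$$

In this subsection and the next, $\lambda$ is such that $\mathcal E$ is below a small absolute constant.

Let $R$ be complex symmetric with positive definite imaginary part, and let $u$ and $v\ne0$ be real vectors. Consider

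$$q(X)=(u+Xv)^TR(u+Xv)-X,$$

whose leading coefficient $a=v^TRv$ lies in $\mathbb H$. A real root would force $u+Xv=0$, hence $X=0$ and $u=0$. So if $u\ne0$, no convex combination of $q$ and $\mathrm i(X^2+1)$ has a real root. It follows that $q$ has one root $t\in\mathbb H$ and one root $s\in-\mathbb H$. If $u=0$, we put $t=0$ and $s=1/a\in-\mathbb H$. The discriminant is $D=a^2(t-s)^2$, and it equals $1$ when $u=0$.

Take $R=(A-\lambda)^{-1}$, $v=v_j$ and $u=u_j^\pm$, and call the resulting objects $q_j^\pm,t_j^\pm,s_j^\pm,D_j^\pm$. If $\beta_j>0$, then $q_{j+1}^-(\beta_j^2/X)=\beta_j^2X^{-2}q_j^+(X)$, and so

$$t_{j+1}^-=\beta_j^2/s_j^+,\qquad t_j^+=\beta_j^2/s_{j+1}^-,\qquad D_{j+1}^-=D_j^+. \tag{2.7}$$

To connect $q_j^-$ with $q_j^+$, choose a real symmetric $F_j$ with $F_jz_j=z_j-v_j$ and $\|F_j\|\le2\epsilon$. A multiple of a reflection will do, and $F_j=0$ for $j>k$. We mark with a hat the objects formed from $\widehat R=(A-\lambda+\lambda F_j)^{-1}$ in place of $R$.

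If $X+X'=\alpha_j-\lambda$, the vectors $w=u_j^++Xv_j$ and $w'=u_j^-+X'v_j$ have sum $Az_j-\lambda v_j=\widehat R^{-1}z_j$. Hence $w^T\widehat Rw-w'^T\widehat Rw'=z_j^T(w-w')=\vartheta_j+X-X'$, which says that

$$\hat q_j^+(X)=\hat q_j^-(\alpha_j-\lambda-X)+\vartheta_j,\qquad\widehat D_j^+=\widehat D_j^--4\hat a_j\vartheta_j. \tag{2.8}$$

For $j\le k$, the matrix $(A-\lambda+\zeta\lambda F_j)^{-1}$ has positive definite imaginary part when $|\zeta|<1/(2h_j)$, and the corresponding roots are holomorphic in $\zeta$. By fact 2, adding a hat moves each of $a_j$, $s_j^\pm$, $t_j^\pm-s_j^\pm$ and $t_j^\pm$ a hyperbolic distance $O(h_j)$. (A root $t_j^\pm=0$ does not move.) Thus $\widehat D_j^\pm=(1+O(h_j))D_j^\pm$. Starting from $D_1^-=1$, equations (2.6)–(2.8) give

$$D_j^\pm=1+O(\mathcal E),\qquad\widehat D_j^\pm=1+O(\mathcal E)\qquad\text{for all }j. \tag{2.9}$$

If $X_0$ is a root of a quadratic $q$ with discriminant $D\ne0$, then $q+\vartheta$ has a root within $2|\vartheta|/|D|^{1/2}$ of $X_0$. Indeed, for $\vartheta\neq0$ the reciprocals of the two displacements sum to $-q'(X_0)/\vartheta$, and $q'(X_0)^2=D$. We apply this to (2.8) at $X_0=\alpha_j-\lambda-\hat t_j^\mp$. Since $3|\vartheta_j|<\operatorname{Im}\lambda$, the root found lies in the lower half-plane. Therefore

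$$\hat s_j^\pm=\alpha_j-\lambda-\rho_j^\pm-\hat t_j^\mp,\qquad|\rho_j^\pm|\le3|\vartheta_j|. \tag{2.10}$$

### 2.3. Approximation of the resolvent

We recall the standard description of $G=(T-\lambda)^{-1}$; see [17, Chapters 1 and 2]. Let $p$ solve $\beta_jp_{j+1}+(\alpha_j-\lambda)p_j+\beta_{j-1}p_{j-1}=0$ with $p_1=1$, and let $\psi=Ge_1$. For every $\lambda\notin\sigma(T)$,

$$G_{ij}=G_{ji}=p_i\psi_j\quad(i\le j),\qquad\beta_j(p_j\psi_{j+1}-p_{j+1}\psi_j)=1\quad(\beta_j>0).$$

Put $P_j^2=\sum_{i\le j}|p_i|^2$ and $\Psi_j^2=\sum_{i>j}|\psi_i|^2$. For $\lambda\in\mathbb H$ define

$$m_j^+=-\beta_j\psi_{j+1}/\psi_j,\qquad m_j^-=-\beta_{j-1}p_{j-1}/p_j,\qquad l_j^\pm=\alpha_j-\lambda-m_j^\mp .$$

Then $m_{j+1}^-=\beta_j^2/l_j^+$ and $m_j^+=\beta_j^2/l_{j+1}^-$, and

$$G_{jj}=\frac1{l_j^+-m_j^+},\qquad\operatorname{Im}m_j^+=\frac{\Psi_j^2\operatorname{Im}\lambda}{|\psi_j|^2},\qquad\operatorname{Im}l_j^+=-\frac{P_j^2\operatorname{Im}\lambda}{|p_j|^2}. \tag{2.11}$$

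By (2.7) and (2.10), the roots $t,s$ satisfy perturbed forms of the recurrences for $m,l$. To compare them, define

$$l_j(\zeta)=\alpha_j-\lambda-\zeta\rho_j^+-\beta_{j-1}^2/l_{j-1}(\zeta),$$

omitting the last term when $j=1$. These functions take values in $-\mathbb H$ as long as $|\zeta|\max_j|\rho_j^+|<\operatorname{Im}\lambda$, and $l_j(0)=l_j^+$. Fact 2 and (2.6) give $d(l_j(1),l_j^+)=O(\mathcal E)$. Fact 1, (2.7) and (2.10) give

$$d(s_j^+,l_j(1))\le d(s_{j-1}^+,l_{j-1}(1))+O(h_j),$$

with only the last term present when $j=1$. Hence $d(s_j^+,l_j^+)=O(\mathcal E)$ for all $j$.

The same argument with decreasing $j$ gives $d(s_j^-,l_j^-)=O(\mathcal E)$, provided that we can start it at an index where $t_j^+=m_j^+$. If $T$ is finite, both vanish at the last index.

If $T$ is infinite, we claim that $t_j^+=m_j^+$ for every $j\ge k+1$. For these $j$ we have exactly $t_j^+=\beta_j^2/(\alpha_{j+1}-\lambda-t_{j+1}^+)$. So the sequence defined by $\psi'_{k+1}=1$ and $\psi'_{j+1}=-t_j^+\psi'_j/\beta_j$ solves the three-term recurrence, and

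$$|\psi'_j|^2\operatorname{Im}t_j^+=|\psi'_{j+1}|^2(\operatorname{Im}\lambda+\operatorname{Im}t_{j+1}^+).$$

Summation shows that $\psi'$ is square summable. Its Wronskian with $\psi$ is constant and tends to zero, so the two sequences are proportional. This proves the claim.

It follows that $d(t_j^+,m_j^+)=O(\mathcal E)$, unless both numbers vanish. By fact 1 applied to translations, $d(t_j^+-s_j^+,\,m_j^+-l_j^+)=O(\mathcal E)$. Since $|a_j|\,|t_j^+-s_j^+|\asymp1$ by (2.9), we conclude from (2.11) that

$$|G_{jj}|\asymp|a_j|,\qquad(P_j\Psi_j\operatorname{Im}\lambda)^2\le C|a_j|^2\operatorname{Im}t_j^+\,|\operatorname{Im}s_j^+|. \tag{2.12}$$

### 2.4. Location of the spectrum

Let $\Gamma_j(\lambda)$ be the Gram determinant of $u_j^+$ and $v_j$ in the inner product defined by $\operatorname{Im}(A-\lambda)^{-1}$. The real quadratic obtained by taking imaginary parts of the coefficients of $q_j^+$ has discriminant $-4\Gamma_j$. Computing the same discriminant from $q_j^+=a_j(X-t_j^+)(X-s_j^+)$ gives

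$$|a_j|^2\operatorname{Im}t_j^+\,|\operatorname{Im}s_j^+|=\Gamma_j+\tfrac18\bigl(|D_j^+|-\operatorname{Re}D_j^+\bigr).$$

The left side is at most $|D_j^+|/4$. The last term is nonnegative, and it is $O(\mathcal E^2)$ by (2.9). Thus, whenever $\mathcal E(\lambda)$ is small,

$$\Gamma_j(\lambda)\le1,\qquad P_j\Psi_j\operatorname{Im}\lambda\le C\bigl(\Gamma_j(\lambda)^{1/2}+\mathcal E(\lambda)\bigr). \tag{2.13}$$

We also need the discrete form of Muckenhoupt's Hardy inequality [8]. Let $H=\sup_jP_j\Psi_j$. We have $\sum_{j<i}|p_j|^2/P_j\le2P_{i-1}$ and $\sum_{i>j}|\psi_i|^2/\Psi_{i-1}\le2\Psi_j$, so the Cauchy–Schwarz inequality gives

$$\sum_i\Bigl|\psi_i\sum_{j<i}p_jw_j\Bigr|^2\le2\sum_jP_j|w_j|^2\sum_{i>j}|\psi_i|^2P_{i-1}\le4H^2\|w\|^2 .$$

This bounds each strictly triangular part of $G$, and therefore

$$\|G\|\le\sup_j|G_{jj}|+4H. \tag{2.14}$$

Now let $x\in\sigma(T)\setminus\sigma(A)$. Put $r=\max(|x|,\mu)$ and $\eta=\min(r,\operatorname{dist}(x,\sigma(A)))$. Take $\lambda=x+\mathrm i\gamma\eta$, with a small absolute constant $\gamma$ to be fixed, and suppose that $\eta\ge2\gamma^{-2}\delta_kr$. Then $\mathcal E(\lambda)$ and $\mathcal E(x+\mathrm i\eta)$ are both at most $\gamma$.

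Every eigenvalue of $A$ is at distance at least $\eta$ from $x$, so $|a_j(\lambda)|\le2/\eta$ and

$$\operatorname{Im}(A-\lambda)^{-1}\preceq2\gamma\operatorname{Im}(A-x-\mathrm i\eta)^{-1}.$$

Hence $\Gamma_j(\lambda)\le4\gamma^2\Gamma_j(x+\mathrm i\eta)\le4\gamma^2$. By (2.12)–(2.14), $\|G\|\operatorname{Im}\lambda\le C\gamma$. But $\|G\|\operatorname{Im}\lambda=1$, because $x\in\sigma(T)$. We fix $\gamma$ so that this is a contradiction.

We conclude that $\eta\le C\delta_kr$. For small $c_0$ this means that $\operatorname{dist}(x,\sigma(A))\le C\delta_kr$. The nearest eigenvalue $x'$ of $A$ has $|x'|\ge\mu$, so $r\le|x'|+|x-x'|$. It follows that

$$\sigma(T)\subset\bigcup_{x'\in\sigma(A)}\bigl[x'-C\delta_k|x'|,\;x'+C\delta_k|x'|\bigr],\qquad\|T^{-1}\|\le2\kappa. \tag{2.15}$$

### 2.5. Bounding the drift by the residual reduction

We next estimate $S_k$. For any $\lambda\notin\sigma(T)$ and any $g\ge\|G\|$, the block of $G$ with rows $\ge j$ and columns $\le j$ has rank one. Its norm gives $P_j\Psi_{j-1}\le g$. Set

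$$\omega_j=|p_j|/P_j+P_j|\psi_j|/g .$$

On a set of indices where $2^\ell\le P_j<2^{\ell+1}$, each of the two terms has Euclidean norm at most $2$. So

$$\sum_{j\le k}\omega_j^2\le16(1+\log_2P_k),\qquad\sum_{j\le k}|G_{jj}|\le16g(1+\log_2P_k). \tag{2.16}$$

First take $\lambda=0$ and $g=2\kappa$. Then $p_j=y_j$ and $P_j=Y_j$ for $j\le k$. Keep $\psi$ and $\omega$ for this case, and put $\Omega=\sum_{j\le k}\omega_j^2$. Variation of constants gives

$$p_j(\mathrm ir)=y_j+\mathrm ir\sum_{i<j}(y_i\psi_j-y_j\psi_i)\,p_i(\mathrm ir).$$

Here $|y_j|\le Y_j\omega_j$ and $|y_i\psi_j-y_j\psi_i|\le2\kappa\,\omega_i\omega_jY_j/Y_i$. By induction,

$$|p_j(\mathrm ir)|\le Y_j\omega_j\prod_{i<j}(1+2\kappa r\omega_i^2),\qquad\text{so}\qquad P_k(\mathrm ir)\le Y_k\,\Omega^{1/2}e^{2\kappa r\Omega}.$$

For $r\ge\mu$, the first part of (2.16) now yields $1+\log P_k(\mathrm ir)\le C\kappa r(1+\log Y_k)$.

Next apply the second part of (2.16) with $\lambda=\mathrm ir$ and $g=1/r$. The factors $r$ cancel. As $\mathcal E(\mathrm ir)=\delta_k$, we may use (2.12) to replace $G_{jj}$ by $a_j$, and we obtain

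$$S_k\le C\kappa(1+\log Y_k). \tag{2.17}$$

### 2.6. The true residual

It remains to bound the sum in (2.3). Here $a_j$ and $D_j^\pm$ are evaluated at $\lambda=0$. The discriminant identities in (2.7) and (2.8) are algebraic and hold at this point, without hats. By (2.4) and (2.5), $D_j^-=1+O(\delta_k)$ for $j\le k$.

Let $\xi_j=\sum_{i\le j}y_iz_i$. Summing (2.1) gives $A\xi_j=\beta_j(y_jv_{j+1}-y_{j+1}v_j)$ for $j<k$. Put $Q_j=\xi_j^TA\xi_j+\beta_jy_jy_{j+1}$, with $Q_0=0$. Then

$$Q_j-Q_{j-1}=y_jz_j^TA(\xi_j+\xi_{j-1})+y_j(\beta_jy_{j+1}-\beta_{j-1}y_{j-1})=\vartheta_jy_j^2,$$

so $|Q_j|\le C\epsilon_kY_k^2$ for $j<k$. Apply the identity $(q')^2=D+4aq$ to $q_j^-$ at $X=-\beta_{j-1}y_{j-1}/y_j$ and clear denominators. This gives

$$L_j^2=D_j^-y_j^2+4a_jQ_{j-1},\qquad\text{where }L_j=y_j+2v_j^T\xi_{j-1},$$

a polynomial identity which also holds when $y_j=0$. Therefore $\sum_{j\le k}L_j^2\le(1+C\delta_k)Y_k^2$. Moreover

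$$\|\xi_j\|^2-\|\xi_{j-1}\|^2\le y_jL_j+C\epsilon\bigl(y_j^2+|y_j|\,\|\xi_{j-1}\|\bigr).$$

Thus $\Xi=\max_{j\le k}\|\xi_j\|$ satisfies $\Xi^2\le(1+C\delta_k)Y_k^2+C\epsilon\sqrt k\,Y_k\Xi$, which gives $\Xi\le(1+C\delta_k)Y_k$. Since $\|\xi_k-\sum_{j\le k}y_jv_j\|\le C\epsilon\sqrt k\,Y_k$, (2.3) implies

$$\|r_{k-1}\|\le(1+C\delta_k)\phi_{k-1}. \tag{2.18}$$

We can now remove the assumption $\delta_k\le c_0$. Let $0<\tau\le1/2$ and $N=\kappa\log(1/\tau)$. Suppose that $\epsilon N$ is sufficiently small for version (M), or $\epsilon N^2$ for version (C). Suppose also that $\phi_{n-1}>\tau\phi_0$, so that $Y_k<1/\tau$ for $k\le n$.

We claim that $\kappa+S_k\le C_1N$ for every $k\le n+1$ such that $v_k$ exists, with $C_1$ absolute. For $k=1$ this follows from (2.4). If it holds for some $k$, then $k\le3C_1N$, and

$$\delta_k\le C_1\epsilon N\quad\text{for (M)},\qquad\delta_k\le3C_1^2\epsilon N^2\quad\text{for (C)}.$$

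So $\delta_k\le c_0$. If $k\le n$, then (2.17) and (2.4) give $\kappa+S_{k+1}\le CN$ with $C$ independent of $C_1$. Taking $C_1\ge C$ completes the induction.

If $\beta_n>0$, we apply (2.15) and (2.18) with $k=n+1$. If $\beta_n=0$, we take $k=n$. Then $T$ is the leading square block of $\underline T_n$, it is nonsingular by (2.15), and $r_n=0$. In both cases the exact Lanczos process for $T$ and $e_1$ produces $\underline T_n$. In the original variables, the result is as follows.

**THEOREM 2.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ be symmetric and nonsingular, let $\mathcal P$ be symmetric positive definite, and let the inner solver satisfy (1.1). For $0<\tau\le1/2$ put*

$$\delta=C_0\,\epsilon\,\kappa\log(1/\tau)\quad\text{for version (M)},\qquad\delta=C_0\,\epsilon\,\kappa^2\log^2(1/\tau)\quad\text{for version (C)},$$

*and suppose that $\delta\le1/2$. Let*

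$$\Sigma_\delta=\bigcup_{x\in\sigma(\mathcal P^{-1}\mathcal A)}\bigl[x-\delta|x|,\;x+\delta|x|\bigr].$$

*If $\phi_{n-1}>\tau\phi_0$, then step $n$ does not break down, and $\phi_0,\dots,\phi_n$ are the residual norms of exact MINRES for a self-adjoint operator with spectrum in $\Sigma_\delta$. Moreover,*

$$\|r_n\|_{\mathcal P^{-1}}\le(1+\delta)\phi_n,\qquad\phi_n\le\phi_0\min_{\deg\pi\le n,\ \pi(0)=1}\ \max_{x\in\Sigma_\delta}|\pi(x)| .$$

Eigenvalue-based bounds for MINRES, including those which exploit clusters, therefore apply with $\Sigma_\delta$ in place of the spectrum. The Chebyshev bound for two symmetric intervals, together with $\phi_0^2\le(1+\epsilon)\|r_0\|_{\mathcal P^{-1}}^2$, gives the next statement.

**COROLLARY 2.2.** *If $\delta\le1/2$ in Theorem 2.1, the stopping test is met within $\frac{1+\delta}{1-\delta}\kappa\log(2/\tau)+2$ steps, and then $\|r_n\|_{\mathcal P^{-1}}\le2\tau\|r_0\|_{\mathcal P^{-1}}$.*

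Replacing $\tau$ by $\tau/2$ proves the lower bounds in (1.2) and (1.3). Taking $\tau=1/4$ shows that version (M), restarted whenever $\phi_n$ has fallen by a factor of four, halves the residual every $O(\kappa)$ steps for any fixed $\epsilon\le c/\kappa$.

### 2.7. Application to Stokes control

The optimality matrix and ideal block diagonal preconditioner of [13] are

$$\mathcal A=\begin{bmatrix}\mathcal Q&0&\mathcal K\\0&\nu Q&-\widehat Q^T\\ \mathcal K&-\widehat Q&0\end{bmatrix},\qquad\mathcal P=\operatorname{blkdiag}(\mathcal Q,\ \nu Q,\ \mathcal S_0),\qquad\mathcal S_0=\mathcal K\mathcal Q^{-1}\mathcal K .$$

Here $\mathcal K$ is a stable discrete Stokes matrix with the constant pressure removed, $\mathcal Q$ is the positive definite weighted mass matrix of the state, $Q$ is that of the control, $\widehat Q=[Q\ \ 0]^T$, and $\nu>0$ is the regularization parameter. Put

$$\Lambda=1+\nu^{-1}\sup_{u\ne0}\|\mathcal K^{-1}\widehat Qu\|_{\mathcal Q}^2/\|u\|_Q^2 .$$

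By stability, $\Lambda$ is bounded independently of the mesh size $h$. The Schur complement lies between $\mathcal S_0$ and $\Lambda\mathcal S_0$. So every eigenvalue of $\mathcal P^{-1}\mathcal A$ is $1$ or $(1\pm\sqrt{1+4s})/2$ with $s\in[1,\Lambda]$, and $\kappa\le3\sqrt\Lambda$.

We apply $\mathcal S_0^{-1}$ to $w$ by two approximate Stokes solves, which return $z'$ and $\tilde z$ with

$$\|z'-\mathcal K^{-1}w\|_{\mathcal Q}\le\tfrac\epsilon3\|\mathcal K^{-1}w\|_{\mathcal Q},\qquad\|\mathcal K\tilde z-\mathcal Qz'\|_{\mathcal Q^{-1}}\le\tfrac\epsilon3\|z'\|_{\mathcal Q}. \tag{2.19}$$

The triangle inequality gives

$$\|\tilde z-\mathcal S_0^{-1}w\|_{\mathcal S_0}=\|\mathcal K\tilde z-\mathcal Q\mathcal K^{-1}w\|_{\mathcal Q^{-1}}\le\epsilon\|\mathcal K^{-1}w\|_{\mathcal Q}=\epsilon\|\mathcal S_0^{-1}w\|_{\mathcal S_0}.$$

Condition (1.1) can be checked block by block, so Corollary 2.2 applies.

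**COROLLARY 2.3.** *Let the mass matrix solves have relative energy error at most $\epsilon$, and let the Stokes solves satisfy (2.19), using any inner methods. If $\tau\le1/2$ and $\epsilon\le c/(\sqrt\Lambda\log(1/\tau))$, then version (M) reduces $\|r_n\|_{\mathcal P^{-1}}$ by the factor $\tau$ within $C\sqrt\Lambda\log(1/\tau)$ steps.*

The inner tolerance and the outer step count can thus be chosen independently of $h$. Diagonally preconditioned CG needs $O(\log(1/\epsilon))$ steps on the mass matrices. On quasi-uniform meshes and for fixed weights, inner MINRES with the preconditioner of [15] achieves (2.19) in $O(\log(1/(h\epsilon)))$ steps. The $h$ here comes from changing norms, so we do not claim linear total cost.

## 3. Examples

We now construct runs that fail. Their vectors lie in a plane, and the following device turns a bound on $Y_k$ into a lower bound on the true residual.

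Given a run for a $2\times2$ matrix $A$ with bounded $\alpha_1,\beta_1$, replace $A$ by $A\oplus\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Add $\sigma e_3$ to $v_1$, add $\sigma\alpha_1e_4$ to $z_1$, and add $\sigma\beta_1e_4$ to $z_2$. The recurrence and all products $z_i^Tv_j$ are preserved. If the planar run has accuracy $\epsilon/2$ and $\sigma=c\epsilon$, the new run has accuracy $\epsilon$. The third component of (2.3) shows that

$$\|r_{k-1}\|\ge c\,\epsilon\,Y_k^{-2}\|r_0\|. \tag{3.1}$$

The first two examples belong to one family. Let

$$m=\frac{1+\mu}2,\qquad b=\frac{1-\mu}2,\qquad A=\begin{bmatrix}m&b\\b&m\end{bmatrix},\qquad\bar\chi=\frac{3\mu}{4m}\le\frac34 .$$

The eigenvalues of $A$ are $\mu$ and $1$. Write $w(\chi)=(\cos\chi,\sin\chi)^T$ and $w^\perp(\chi)=w(\chi+\pi/2)$. Choose angles $\chi_i=t_1+\dots+t_i\in[0,\bar\chi]$, with $\chi_0=0$ and $\sum|t_i|\le2\bar\chi$. Set

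$$v_{2i-1}=(-1)^{i-1}w(\chi_{i-1}),\qquad z_{2i-1}=(-1)^{i-1}\frac{w(\chi_i)}{\cos t_i},\qquad v_{2i}=z_{2i}=(-1)^{i-1}w^\perp(\chi_i).$$

Then $z_j^Tv_j=1$, $z_j^Tv_{j+1}=0$ and $\|z_{2i-1}-v_{2i-1}\|=|\tan t_i|$. Put $g_i=m+b\sin2\chi_i\ge1/2$ and $f_i=b\cos2\chi_i\ge0$. Taking components shows that the recurrence (2.1) holds with

$$\begin{aligned}\beta_{2i}&=\sum_{\ell\le i}g_\ell\tan t_\ell,&\qquad\beta_{2i-1}&=\frac{\beta_{2i}+f_i}{\cos t_i},\\ \alpha_{2i-1}&=\frac{g_i}{\cos^2t_i}+\beta_{2i-2}\tan t_i,&\alpha_{2i}&=2m-g_i+\beta_{2i-1}\sin t_i .\end{aligned} \tag{3.2}$$

If every $\beta_{2i}$ is positive, then $\beta_{2i-1}\ge\beta_{2i}$ and we have a run of version (M).

Let $\bar t=\max|t_i|$. The first formula in (3.2) is close to a Riemann sum, and gives $\beta_{2i}=m\chi_i+b\sin^2\chi_i+O(\bar t)$. Therefore

$$\alpha_{2i-1}+\alpha_{2i}=2m+O(\bar t),\qquad\beta_{2i-1}+\beta_{2i}=b+2m\chi_i+O(\bar t). \tag{3.3}$$

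The semi-infinite matrix $T$ of these coefficients differs from $A\oplus A\oplus\cdots$ by $O(\sum|t_i|)=O(\mu)$, and all entries of $A$ are $b+O(\mu)$. Use row $j$ of $Ty=0$ when $j$ is odd, and the difference of rows $j$ and $j-1$ when $j$ is even. In both cases

$$|y_{j+1}|\le(1+C\mu/\beta_j)\max_{\ell\le j}|y_\ell|. \tag{3.4}$$

**EXAMPLE 3.1.** *For a large integer $n$ and $0<t\le\bar\chi/n$, take $t_i=t$ for $i\le n$, $t_i=-t$ for $n<i<2n$, and $t_i=0$ for $i\ge2n$.*

After cancellation, the sum for $\beta_{2i}$ has $\chi_i/t$ positive terms, so $\beta_{2i}\ge\chi_i/2>0$. For $i\ge2n-1$ we have $\beta_{2i}=O(t)$. The trailing block of $T$, with indices at least $4n-1$, is then within $O(t)$ of a direct sum of rotated copies of $A$. Its spectrum lies above $\mu/2$ once $n$ exceeds an absolute constant, and so does the essential spectrum of $T$.

The matrix $T$ depends continuously on $t$ in norm, and $\min\sigma(T)\ge\mu-Cnt$. At $t=\bar\chi/n$, test it with the vector whose entries are $(-1)^j$ on the pairs $j\in\{2i-1,2i\}$ with $5n/6<i\le n$, and zero elsewhere. By (3.3) the quadratic form equals

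$$\sum_{5n/6<i\le n}\bigl(2\mu-4m\chi_i+O(t)\bigr)+2\beta_{2n}\le-\frac{\mu n}{12}+O(\mu)<0 .$$

So there is a $t\asymp\mu/n$ for which $\min\sigma(T)=0$. Zero is then an eigenvalue, and $y$ is its eigenvector.

For this $t$, (3.4) and $\beta_{2i-1}\ge\beta_{2i}\ge\chi_i/2$ give

$$\max_{j\le4n-2}|y_j|\le\prod_{i=1}^n(1+Cn/i)^4\le e^{Cn}.$$

Inverting the trailing block bounds the norm of the rest of $y$ by $2\mu^{-1}\beta_{4n-2}|y_{4n-2}|\le|y_{4n-2}|$. Hence $Y_k\le e^{Cn}$ for all $k$. We choose $n=\lceil C/(\kappa\epsilon)\rceil$, so that $\tan t\le\epsilon/2$, and use (2.3) and (3.1).

**THEOREM 3.1.** *Let $\kappa\ge1$ and $0<\epsilon\le1/(2\kappa)$. There are an indefinite $4\times4$ system with condition number $\kappa$ and a step-dependent inner solver satisfying (1.1) for which version (M) never ends and*

$$\phi_k\ge e^{-C/(\kappa\epsilon)}\phi_0,\qquad\|r_k\|_{\mathcal P^{-1}}\ge\epsilon\,e^{-C/(\kappa\epsilon)}\|r_0\|_{\mathcal P^{-1}}\qquad\text{for all }k .$$

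*All inner solves after the first $C/(\kappa\epsilon)$ are exact.*

Take $\epsilon=4C/(\kappa\log(1/\tau))$. If $\tau\le\tau_0\kappa^{-2}$ with $\tau_0$ small, the theorem applies and $\epsilon\tau^{1/4}>\tau$. This completes the proof of (1.2).

The errors in Example 3.1 were chosen by hand. An ordinary inner solver can produce the same drift.

**EXAMPLE 3.2.** *Let $\mathcal P=\operatorname{diag}(1,10^{-2})$, $\mathcal A=\mathcal P^{1/2}A\mathcal P^{1/2}$ and $r_0=e_1$. For a small $s>0$, let $B$ have eigenvalue $1-s$ on $w(-0.1)$ and $1+s$ on $w^\perp(-0.1)$. Solve each system $\mathcal Pz=v$ by CG from a zero initial guess, with preconditioner $\mathcal P^{1/2}B^{-1}\mathcal P^{1/2}$, stopping as soon as $\|v-\mathcal Pz\|_2\le\epsilon\|v\|_2$.*

This solver satisfies (1.1) with $10\epsilon$ in place of $\epsilon$, and its second iterate is exact. In the normalized variables, its first iterate for the right hand side $w(\chi)$ is $\cos t\;w(\chi+t)$, where

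$$\tan t=\frac{s\sin2\chi'}{1-s\cos2\chi'},\qquad\chi'=\chi+0.1 .$$

The relative residual seen by the stopping test is

$$\rho(\chi)=|\sin t|\;\|\mathcal P^{1/2}w^\perp(\chi+t)\|\,/\,\|\mathcal P^{1/2}w(\chi)\| .$$

On $[0,0.65]$ the function $U=\|\mathcal P^{1/2}w^\perp\|/\|\mathcal P^{1/2}w\|$ is increasing, with $0.1\le U\le\tan\chi+0.1\le\tan\chi'$. As $s\to0$ we have, in $C^1[0,0.65]$,

$$\frac{\rho(\chi)}s\to U\sin2\chi'\le2\sin^2\chi'<1,\qquad\frac{\rho(\chi+\pi/2)}s\to\frac{\sin2\chi'}U\ge2\cos^2\chi'>1 .$$

The first limit is positive and has positive derivative. So for small $s$, the function $\rho$ is strictly increasing on this interval and $\rho(\chi)<s<\rho(\chi+\pi/2)$.

Let $\chi_*=5\mu/(8m)\le5/8$. Given $\epsilon\le c\mu$, choose $s\asymp\epsilon$ so that $\rho(\chi_*)=\epsilon$. For $\chi\in[0,0.65]$, CG then takes one step on $w(\chi)$ if $\chi\le\chi_*$. It solves exactly on $w(\chi)$ if $\chi>\chi_*$, and always on $w^\perp(\chi)$.

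The run therefore belongs to our family, apart from factors $\cos^2t_i$ in the inner solves. These are harmless. Multiplying the $j$th solve by $\gamma_j^2$ replaces $v_j$, $z_j$, $T_{ij}$ and $y_j$ by $v_j/\gamma_j$, $\gamma_jz_j$, $\gamma_i\gamma_jT_{ij}$ and $\gamma_1y_j/\gamma_j$.

We have $t_i\asymp\epsilon$ for $i\le n$, where $n\asymp\mu/\epsilon$ is the first index with $\chi_n>\chi_*$, and $t_i=0$ afterwards. As before, (3.4) gives $|y_j|\le e^{Cn}$ for $j\le2n+6$.

From index $2n+1$ on, the coefficients have period two, with off-diagonal values $\beta_{\rm o}$ and $\beta_{\rm e}$. By (3.2), the product of the two diagonal values is $\det A+(\beta_{\rm o}-\beta_{\rm e})^2$, and $\det A=\mu$. Eliminating every other unknown gives

$$y_{j+2}+y_{j-2}=\Bigl(\frac\mu{\beta_{\rm o}\beta_{\rm e}}-2\Bigr)y_j\qquad(j\ge2n+3).$$

We have $\beta_{\rm o}\beta_{\rm e}\le C\mu$, while (3.3) and $0\le\beta_{\rm o}-\beta_{\rm e}\le b$ give

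$$4\beta_{\rm o}\beta_{\rm e}\ge(b+1.2\mu)^2-b^2\ge1.2(m^2-b^2)=1.2\mu .$$

The coefficient of $y_j$ thus has modulus at most $2-c$. So $y$ is bounded by $e^{Cn}$ and does not tend to zero. Finally, (2.3) gives $Y_{k+1}^2r_k-Y_k^2r_{k-1}=\phi_0y_{k+1}v_{k+1}$, which rules out $\|r_k\|=o(1/k)$.

**THEOREM 3.2.** *For every $\kappa\ge1$ and $0<\epsilon\le c/\kappa$, the parameter $s$ in Example 3.2 can be chosen so that version (M), with that inner CG solver, satisfies*

$$\phi_k\ge\frac{e^{-C/(\kappa\epsilon)}}{\sqrt{k+1}}\,\phi_0\quad\text{for all }k,\qquad\limsup_{k\to\infty}k\,\|r_k\|_{\mathcal P^{-1}}>0 .$$

*If also $\epsilon\ge2C/(\kappa\log(1/\tau))$, at least $1/\tau-1$ steps are needed to meet the stopping test.*

Our last example separates the two versions.

**EXAMPLE 3.3.** *Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For a large integer $n$ put $\varphi=\pi/(2n)$, $c_j=\cos j\varphi$ and $K=2\cos2\varphi/\cos\varphi$. Define $d_j>0$ by $d_n=\sqrt2$ and $d_jd_{j+1}=K-c_jc_{j+1}$. For $1\le j\le2n-1$ set*

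$$\beta_j=\frac{\sin j\varphi\,\sin(j+1)\varphi}{2\cos\varphi},\qquad\hat v_j=\frac1{\sqrt K}\begin{bmatrix}d_j\\c_j\end{bmatrix},\qquad\hat z_j=\frac{\sqrt K}2\begin{bmatrix}(2-c_j^2)/d_j\\c_j\end{bmatrix}.$$

*Take $(v_j,z_j)=(\hat v_j,\hat z_j)$ for odd $j$ and $(v_j,z_j)=(J\hat v_j,J\hat z_j)$ for even $j$.*

Clearly $z_j^Tv_j=1$. With $W_j=1-c_j^2$, the addition formulas give

$$\beta_j+\beta_{j-1}=W_j,\qquad\beta_jc_{j+1}+\beta_{j-1}c_{j-1}=\tfrac12KW_jc_j .$$

These and the recurrence for $d_j$ imply

$$\beta_j\hat v_{j+1}+\beta_{j-1}\hat v_{j-1}=W_j\hat z_j,\qquad(A-W_jJ)\hat z_j=\hat\alpha_j\hat v_j,\qquad\hat\alpha_j=\frac{Kc_j(2-c_j^2)}{2d_j}.$$

Since $AJ=-JA$, the recurrence (2.1) holds with $\alpha_j=(-1)^{j-1}\hat\alpha_j$. Also $u_j^++u_j^-=\pm W_jJz_j$ is orthogonal to $z_j$. So this is a run of version (C).

To find its accuracy, put $\zeta_j=\log\bigl(d_j/(2-c_j^2)^{1/2}\bigr)$. Then $\zeta_j+\zeta_{j+1}=F((j+\frac12)\varphi,\varphi)$, where

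$$F(x,\varphi)=\log\frac{K-c_-c_+}{\sqrt{(2-c_-^2)(2-c_+^2)}},\qquad c_\pm=\cos(x\pm\varphi/2).$$

For small $\varphi$ this function is smooth and even in $\varphi$, and it vanishes at $\varphi=0$. Hence $F$ and $\partial_xF$ are $O(\varphi^2)$, and $\zeta_{j+2}-\zeta_j=O(\varphi^3)$. As $\zeta_n=0$ and $\zeta_{n+1}=O(\varphi^2)$, every $\zeta_j$ is $O(\varphi^2)$. Since $K=2+O(\varphi^2)$, we obtain $\|z_j-v_j\|=O(n^{-2})$.

The run ends with $\beta_{2n-1}=0$. We have $d_{2n-j}=d_j$, so $\alpha_{2n-j}=-\alpha_j$, while $\beta_{2n-1-j}=\beta_j$. The square tridiagonal matrix is therefore similar to its negative. Its order is odd, so it is singular and MINRES breaks down.

Before that happens, $|y_{j+1}|\le(C/\beta_j)\max_{\ell\le j}|y_\ell|$. The identity $\prod_{j=1}^{2n-1}\sin j\varphi=2n/2^{2n-1}$ then gives $Y_{2n-1}\le e^{Cn}$. We take $n=\lceil C/\sqrt\epsilon\,\rceil$ and apply (3.1), absorbing the factor $\epsilon$ in the exponential.

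**THEOREM 3.3.** *For every $0<\epsilon\le1/2$ there are a $4\times4$ system, whose preconditioned eigenvalues are $\pm1$, and a step-dependent inner solver satisfying (1.1), for which version (C) breaks down and all its iterates have*

$$\|r_k\|_{\mathcal P^{-1}}\ge e^{-C/\sqrt\epsilon}\,\|r_0\|_{\mathcal P^{-1}} .$$

This proves the upper bound in (1.3).

## 4. Conclusions

MINRES can be used with nonlinear inner solvers that are far from fully converged. In modified Gram–Schmidt order, an inner tolerance of a small multiple of $1/(\kappa\log(1/\tau))$ affects the residual estimates like a small relative spreading of the eigenvalues, and in the range of (1.2) no larger order is safe in the worst case. For fixed $\kappa$ and $\epsilon\to0$, the worst-case attainable accuracy without restarts is $\exp(-\Theta(1/\epsilon))$ for version (M) and $\exp(-\Theta(1/\sqrt\epsilon))$ for version (C). The two versions cost the same, so these results favour (M) whenever the preconditioner contains an inner Krylov iteration.

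The analysis is in exact arithmetic and we have not evaluated its absolute constants, so it gives the scaling of a safe tolerance rather than a numerical value. The dependence of $\epsilon_{\rm C}$ on $\kappa$ remains open.
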